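# Reverse Engineering Both Neural Kernels Takes Depth $\varepsilon^{-1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon, Anand and DeWeese showed that one hidden layer can realize any dot-product kernel as either its NNGP kernel or its neural tangent kernel (NTK). They suggested that a deep network might realize a prescribed pair. We show that it cannot: at every depth, the NTK is a convex function of the NNGP kernel on nonnegative correlations. We then find the depth needed for the pairs that do occur. Every fully-connected network can be replaced by one with $\tilde O(\varepsilon^{-1/3})$ hidden layers that has the same NNGP kernel and, away from the diagonal, the same NTK to within $\varepsilon$. An explicit network shows that this is optimal up to logarithms, even if the replacement may use any activations, biases and learning rates and need only approximate the NNGP kernel.

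## 1. Introduction

A wide network is described by two kernels. The NNGP kernel $K$ is its covariance at initialization, and the NTK $\Theta$ governs its training. After training with squared loss, the mean prediction depends on $\Theta$ alone, while the covariance depends on both (Lee et al., 2019). To mimic an ensemble of deep networks, including its uncertainty, one therefore wants to match the pair $(K,\Theta)$.

Simon et al. (2022) proved that either kernel of a fully-connected network (FCN) on normalized data can be matched with one hidden layer. They concluded that depth adds no kernel expressivity, and left simultaneous realization open. We show that for pairs of kernels, depth has a large but limited value.

Our contributions are these:

- We prove constraints that tie $\Theta$ to $K$ at every depth and survive approximation.
- We compress any FCN, however deep, to $\tilde O(\varepsilon^{-1/3})$ hidden layers while preserving both kernels to accuracy $\varepsilon$ away from the diagonal.
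- We construct a network for which this depth is necessary, up to logarithms.
- We show that the optimal depth has order $1/\varepsilon$ if $K$ must be exact and $\Theta$ must be matched up to the diagonal.

### 1.1 Related Work

Daniely et al. (2016) established the correspondence between activations and power series with nonnegative coefficients. Liang and Tran-Bach (2020) interpreted compositions of these series as branching processes, and compressed a deep NNGP kernel into one activation. Simon et al. (2022) did the same for the NTK. Martens et al. (2021) expressed the NTK through correlation maps, as we do in (1), and Murray et al. (2022) computed its power series.

Bietti and Bach (2021) and Holzmüller and Schölpple (2025) compared deep and shallow kernels through their eigenvalue decay. Ling et al. (2024) matched kernel matrices of implicit networks by shallow ones on high-dimensional Gaussian mixtures, where only a few scalar parameters matter. Depth separations such as Telgarsky's (2016) concern functions computed at finite width. We know of no earlier bounds, upper or lower, on the depth needed to approximate both limiting kernels of an arbitrary FCN.

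Our proofs borrow several classical ideas. These are positive quadrature through Carathéodory's theorem, linear-fractional branching and the $1/n$ survival estimate for critical branching (see Athreya and Ney, 1972), and uniqueness of polynomial decompositions (Engstrom, 1941).

## 2. Theoretical Background

### 2.1 Preliminaries and Notation

All inputs have the same norm, and $c\in[-1,1]$ is the cosine of the angle between two of them. We use the NTK parameterization. Each layer has its own scales $\sigma_w>0$ and $\sigma_b\ge0$, and its own learning rate $\eta\ge0$, with the rates not all zero. Each hidden layer has its own nonconstant activation. The activation and its weak derivative are square-integrable under the Gaussian law of the preactivation.

Kernels are those given by the infinite-width recursions, normalized so that $K(1)=\Theta(1)=1$. The *depth* of a network is its number of non-affine hidden layers.

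A power series is *PSD* if its coefficients are nonnegative and summable. A *layer map* is a nonconstant PSD series $f$ with $f(1)=1$ and $f'(1)<\infty$. We write $x_+=\max(x,0)$. All implied constants are absolute.

### 2.2 Neural Network Kernels

Number the weight layers **from the output**, so that $t=0$ is the readout and $t=L$ acts on the input. Let $g_t(c)$ be the correlation of the preactivations produced by layer $t$. Then $g_L$ is an affine layer map, $g_{t-1}=f_t\circ g_t$ for a layer map $f_t$, and $K=g_0$.

The map $f_t$ is affine exactly when its activation is. Conversely, any layer map $\sum a_kx^k$ is realized at unit variance, with $\sigma_w=1$ and $\sigma_b=0$, by the activation $\sum\sqrt{a_k}\,h_k$. Here the $h_k$ are the orthonormal Hermite polynomials (Daniely et al., 2016; Simon et al., 2022, Theorem 3.1).

Put $G_t=f_1\circ\dots\circ f_t$, with $G_0$ the identity, and $m_t=G_t'(1)$. By the chain rule, layer $t$ contributes $\eta_tg_tG_t'(g_t)$ to the NTK, up to a common factor. Hence

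$$
\Theta=\sum_{t=0}^L\mu_tA_t,\qquad A_t=g_tB_t,\qquad B_t=\frac{G_t'(g_t)}{m_t}=\prod_{s=1}^t\frac{f_s'(g_s)}{f_s'(1)},\tag{1}
$$

where $\mu_t\propto\eta_tm_t$ can be any probability vector.

Layerwise learning rates are only a convenience. Inserting an identity layer repeats a term of (1), so networks with a single rate approximate every $\mu$ at the same depth.

If $f_t$ is affine, then $A_{t-1}$ is a nonnegative combination of $A_t$ and $B_t$, and $B_{t-1}=B_t$. Grouping terms across affine layers, the NTK of a depth-$M$ network is therefore a sum of $M+1$ functions of the form

$$
(\alpha g+\beta)\,G'(g),\qquad \alpha,\beta\ge0,\quad K=G\circ g,\quad G,g\text{ layer maps}.\tag{2}
$$

### 2.3 Positive Quadrature

**Lemma 2.1 (Merging layers).** *Fix a network and $n$ linear functionals of $\mu$. There are a probability vector $\tilde\mu$ on which these functionals take the same values, and a network with at most $n+2$ hidden layers whose kernels are $K$ and $\sum\tilde\mu_tA_t$.*

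*Proof.* Carathéodory's theorem gives such a $\tilde\mu$ supported on at most $n+1$ indices. Keep these indices together with $0$ and $L$. Realize the composition of the $f_t$ between consecutive kept indices as a single layer. This changes neither $K$ nor any kept $A_t$. Finally, choose the rates $\tilde\mu_t/m_t$. ∎

**Lemma 2.2.** *Let $0<r_0\le r_1\le1$ and $0<\varepsilon\le1/2$. There are $O(\log(2r_1/r_0)\log(1/\varepsilon))$ linear functionals with the following property. If PSD series $P,\tilde P$ with $P(1),\tilde P(1)\le1$ agree on them, then $|P(z)-\tilde P(z)|\le\varepsilon$ for all real $z$ with $r_0\le1-|z|\le r_1$.*

*Proof.* For each $r=2^{-i}r_1\ge r_0$, $i\geq 0$, take the first $k=\lceil\log_2(4/\varepsilon)\rceil$ Taylor coefficients at $\pm(1-r)$. On the discs of radius $r$ about these points, $|P-\tilde P|\le2$. Cauchy's estimate gives $|P-\tilde P|\le4\cdot2^{-k}$ on the concentric closed discs of radius $r/2$, which cover the stated set. ∎

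## 3. Theoretical Results

Call a layer map $K$ *prime* if, whenever $K=G\circ g$ with $G,g$ PSD and $G(1)=g(1)=1$, one of the two factors is affine.

> **Theorem 3.1 (Constraints at every depth).**
> (a) For every network, on $[0,1]$, the NTK $\Theta$ is a convex function of $K$, and
> $$cK'(c)/K'(1)\le\Theta(c)\le K(c).$$
> (b) Suppose the kernel pairs of a sequence of networks, of any depths, converge pointwise on $[0,1)$ to $(K,\Theta)$, where $K$ is a prime layer map. Then $\Theta$ is a nonnegative combination of $1$, $K-K(0)$, $K'$ and $cK'$ on $[0,1)$.
>
> **Theorem 3.2 (Compression).** Let $0<\varepsilon,\delta\le1/2$. For every network with kernels $(K,\Theta)$, there is a network with
> $$O\!\left(\varepsilon^{-1/3}\log^3\frac1{\varepsilon\delta}\right)$$
> hidden layers and kernels $(K,\tilde\Theta)$ such that $|\tilde\Theta(c)-\Theta(c)|\le\varepsilon$ whenever $K(|c|)\le1-\delta$.
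>
> **Theorem 3.3 (Lower bound).** There is $\kappa>0$ such that, for all large $N$, an explicit network with $N+1$ hidden layers, no biases and equal learning rates has kernels $(K,\Theta)$ with the following property. Every network of depth at most $\kappa N/\log^2N$, with kernels $(\tilde K,\tilde\Theta)$, satisfies
> $$\max\{|\tilde K(c)-K(c)|,\ |\tilde\Theta(c)-\Theta(c)|\}\ge\frac{\kappa}{N^3\log^2N}$$
> at some $c\ge0$ with $K(c)\le3/4$.
>
> **Theorem 3.4 (Exact NNGP kernel, whole interval).** With $\delta=0$, the conclusion of Theorem 3.2 holds with $O(1/\varepsilon)$ hidden layers. Conversely, for every $L\ge1$ there is a depth-$L$ network with polynomial activations such that every network of smaller depth with the same NNGP kernel has $\sup_{[0,1]}|\tilde\Theta-\Theta|\ge1/(3L+3)$.

We prove Theorem 3.1 here and Theorem 3.3 in Section 4. The other two proofs are in the appendices.

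**Proof of Theorem 3.1.** (a) A layer map has the form $f(x)=\mathbb E\,x^Z$ for a random nonnegative integer $Z$. For $x\in[0,1]$, the variables $Z$ and $x^Z$ have nonpositive covariance, so $xf'(x)\le f'(1)f(x)$. By (1),

$$K=A_0\ge A_1\ge\dots\ge A_L\ge cB_L=cK'/K'(1).$$

Next, $dA_t/dK=(1+xG_t''(x)/G_t'(x))/m_t$ at $x=g_t(c)$. This is nondecreasing in $x$, because $s\mapsto G_t'(e^s)$ is log-convex. Averaging over $t$ proves both claims.

(b) In a term (2), replace $g$ by $(g-g(0))/(1-g(0))$ and absorb the affine change into $G$. The term keeps its form, and now $g(0)=0$.

Choose any one such factorization $K_n=G_n\circ g_n$ from the $n$th network. Every subsequence has a further subsequence along which $G_n\to G$ and $g_n\to g$ coefficientwise, hence locally uniformly in the unit disc. Since $|g_n(c)|\le|c|$, we get $K=G\circ g$. Then $G$ is strictly increasing on $[0,1]$, and $K(1)=1$ forces $g(1)=G(1)=1$.

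By primality, the pair $(G_n'(g_n),\,g_nG_n'(g_n))$ tends along this subsequence to $(K',\,cK')$ or to $(1-K(0),\,K-K(0))$. The choice of factorizations was arbitrary. So on each interval $[0,r]$ with $r<1$, the distance to the nearer of these two pairs tends to zero uniformly over the terms of the $n$th network.

All four limit functions are positive at $1/2$, and $\Theta_n(1/2)\le1$. The sum of all coefficients $\alpha,\beta$ is therefore bounded. Collect the terms near each of the two pairs and pass to a subsequence on which their total coefficients converge. ∎

**The kernels cannot be prescribed independently.** No network comes within less than $1/8$ of both $K=c^2$ and $\Theta=c$, as part (a) shows at $c=1/2$.

Polynomials of prime degree are prime. So is the NNGP kernel of a bias-free ReLU network with one hidden layer, whose only odd term is $c/2$. Indeed, take a factorization with $g(0)=0$. Both factors have linear terms. If they also had terms of degrees $i,j\ge2$, then $K$ would have terms of degrees $i$, $j$ and $i+j-1$, one of which is odd and at least $3$. For these priors, all depths together yield at most a four-dimensional cone of NTKs.

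**The exponent $1/3$ is optimal.** Let $D(\varepsilon)$ be the least depth that suffices to reproduce both kernels of every network to within $\varepsilon$ on $\{K(|c|)\le1-\varepsilon\}$. For small $\varepsilon$, Theorems 3.2 and 3.3 give

$$\varepsilon^{-1/3}\log^{-8/3}(1/\varepsilon)\ \lesssim\ D(\varepsilon)\ \lesssim\ \varepsilon^{-1/3}\log^3(1/\varepsilon).$$

**Hard examples must be steep.** We have $1-K(|c|)\le K'(1)(1-|c|)$. So Lemmas 2.1 and 2.2 alone give the conclusion of Theorem 3.2 with $O(\log(2+K'(1)/\delta)\log(1/\varepsilon))$ layers. Polynomial depth is thus needed only when the network decorrelates extremely close inputs, as deep chaotic networks do. Theorem 3.2 has no dependence on $K'(1)$.

## 4. Case Study: a Network That Resists Compression

### 4.1 The Target Network

Let $\rho=N^{-11}$, $m=N^{12N}$ and

$$v(y)=\rho y+\frac{(1-\rho)y}{1+y/N}.$$

Take $g_{N+1}(c)=c$, equal learning rates, and

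$$f_1(x)=\frac1{1+m(1-x)},\qquad f_2(x)=\dots=f_{N+1}(x)=1-\frac{v(m(1-x))}m.$$

These are layer maps. For $f_1$ this is a geometric series. For $f_2$, we have $f_2(0)\ge0$, and $f_2'(x)=\rho+(1-\rho)(1+m(1-x)/N)^{-2}$ is PSD. Since $f_2'(1)=1$, we have $m_t=m$ for all $t\ge1$.

The NTK of this network is almost a quadratic spline in its NNGP kernel.

**Lemma 4.1.** *We have $K(0)\le N^{-N}$. Uniformly on $[0,1)$, $\Theta=H(K)+O(N^{-4})$, where*

$$H(u)=\frac1{N+1}\sum_{j=0}^N\Big(1+\frac jN\Big)^2(u-u_j)_+^2,\qquad u_j=\frac j{N+j}.$$

*Proof.* Put $y_j=m(1-g_{j+1}(c))$, $u=K(c)$ and $q=1-u$. Then $y_{j-1}=v(y_j)\le y_j$ and $u=1/(1+y_0)=q/y_0$. At $c=0$ we have $y_0\ge\rho^Nm=N^N$, which gives the first claim.

By (1),

$$B_{j+1}=(q/y_0)^2\prod_{i=1}^jv'(y_i)=\frac{dq}{dy_j}.$$

As a function of $y_j$, $q$ is concave and vanishes at $0$. Hence $y_jB_{j+1}\le1$, and so $0\le B_{j+1}-A_{j+1}\le1/m$.

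With $r=y/N$, direct computation gives

$$\frac{v'(y)}{(v(y)/y)^2}=\frac{1+2\rho r+\rho r^2}{(1+\rho r)^2}\in[1,1+\rho r^2],\qquad \frac1{v(y)}-\frac1y=\frac{1-\rho}{N(1+\rho r)}.$$

Let $\lambda_j=u-qj/N=(1+j/N)(u-u_j)$. Summing the second identity shows that $\lambda_j\le q/y_j\le1$.

If $y_j\le N^4$, the two identities telescope to $B_{j+1}=(q/y_j)^2(1+O(N^{-4}))$ and $q/y_j=\lambda_j+O(N^{-8})$. If $y_j>N^4$, then both $B_{j+1}$ and $(\lambda_j)_+$ are at most $N^{-4}$. In either case,

$$A_{j+1}=(\lambda_j)_+^2+O(N^{-4}).$$

Finally, $\mu_0\le1/m$ and $\mu_1=\dots=\mu_{N+1}$. ∎

The function $H$ is $4$-Lipschitz on $[0,1]$, and its knots are at least $1/(4N)$ apart. Put $h=1/(10N)$ and $I_j=[u_j-h,u_j+h]$. From now on we use only the indices $N/2\le j\le N$. Their intervals are disjoint, lie in $[0.3,0.55]$, and contain one knot each.

### 4.2 One Layer Accounts for Few Knots

Define $c_*\in(0,1)$ by $K(c_*)=3/4$. Suppose another network matches both kernels to within $\varepsilon\le N^{-3}$ on $[0,c_*]$. For large $N$, we then have $\tilde K(0)\le0.01$ and $0.74\le\tilde K(c_*)\le0.76$.

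**Lemma 4.2.** *Write one term (2) of $\tilde\Theta$ as $T(\tilde K(c))$, and let $w$ be its value at $c_*$. For all but $O(\log^2N)$ indices $j$, one of the following holds:*

1. *$0\le T\le wN^{-4}$ on $I_j$.*
2. *$T$ extends holomorphically from $I_j$ to the disc $|u-u_j|<2h$, with $|T|\le w$ there.*

*Proof.* Substitute $x=g(c_*)e^{-s}$, and set

$$U(s)=G(x),\qquad D(s)=-U'(s)=xG'(x).$$

On $[0,\infty)$, the function $D$ is positive, decreasing and log-convex. On $\operatorname{Re}s>0$, both $U$ and $(\alpha x+\beta)G'(x)$ are holomorphic. There the latter is bounded by $w$, and $|D(s)|\le D(\operatorname{Re}s)$.

Let $s>0$ satisfy $U(s)\in[0.3,0.55]$. Since $G$ is convex and $G(0)\le\tilde K(0)$, we have $0.3\le0.01+0.76e^{-s}$. Thus $e^s\le3$, and

$$T(U(s))=(\alpha+\beta/x)D(s)\le3wD(s)/D(0).\tag{3}$$

Also $\int_0^sD=U(0)-U(s)\in[0.19,1]$, so

$$0.19/D(0)\le s\le1/D(s).\tag{4}$$

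Call $u=U(s)$ *faint* if $D(s)<D(0)/(3N^4)$. The faint points form an initial segment, so at most one $I_j$ contains points of both kinds. By (3), alternative 1 holds on every entirely faint interval.

Now let $u_j=U(s_j)$ be a knot that is not faint, and put $\theta=1/\log N$. Log-convexity gives

$$D((1-\theta)s_j)\le D(s_j)^{1-\theta}D(0)^\theta\le e^5D(s_j).$$

So $|U'|\le e^5D(s_j)$ on the disc $|s-s_j|<\theta s_j$. By the Schwarz lemma, $|U'(s)-U'(s_j)|\le D(s_j)/2$ on the concentric disc of radius $R=\theta s_j/(4e^5)$.

Hence $U$ is injective on that disc. By Rouché's theorem, its image contains the disc of radius $RD(s_j)/2$ about $u_j$. The inverse is real on the real diameter, by symmetry. Composing it with $(\alpha x+\beta)G'(x)$ gives alternative 2, unless

$$s_jD(s_j)<16e^5h\log N.\tag{5}$$

It remains to count the non-faint knots satisfying (5). By (4), their values $s_j$ lie in $O(\log N)$ dyadic intervals $[S,2S]$. In one such interval, take the smallest of these values $s_j$. Over $[s_j,2S]$, the function $U$ varies by at most $s_jD(s_j)=O(h\log N)$, so it passes $O(\log N)$ knots. ∎

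### 4.3 A Missed Knot Is Visible

The next estimate goes back to Bernstein. We include a proof.

**Lemma 4.3.** *For $k\ge1$, every real polynomial of degree at most $k$ differs from $x_+^2$ by more than $1/(3200k^2)$ somewhere on $[-1,1]$.*

*Proof.* Put $s=1/(20k)$, and suppose that $p$ has error at most $s^2/8$. Let

$$Q(x)=\frac{p(x+s)-2p(x)+p(x-s)}{s^2}.$$

The same quotient for $x_+^2$ lies in $[0,2]$, and equals $0$ at $-s$ and $2$ at $s$. Thus $|Q|\le5/2$ on $[-1/2,1/2]$, and $Q(s)-Q(-s)\ge1$.

Bernstein's inequality gives $|Q'(x)|\le\frac52k/\sqrt{1/4-x^2}\le6k$ for $|x|\le s$. Hence $1\le12ks=0.6$, a contradiction. ∎

**Proof of Theorem 3.3.** Let the competing network have depth $M\le\kappa N/\log^2N$, and let $\varepsilon$ be its largest error in either kernel on $[0,c_*]$. We may assume $\varepsilon\le N^{-3}$.

By (2), $\tilde\Theta=\sum_{i=0}^MT_i(\tilde K)$, and the values $w_i$ of these terms at $c_*$ sum to at most $1$. Lemma 4.1 and the Lipschitz bound on $H$ give

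$$\Big|\sum_iT_i-H\Big|\le5\varepsilon+O(N^{-4})\quad\text{on }[0.3,0.55].$$

If $\kappa$ is small, some index $j$ is exceptional for none of the $T_i$ in Lemma 4.2. On $I_j$, the terms of the first kind sum to at most $N^{-4}$. The others sum to a holomorphic function bounded by $1$ on a disc of radius $2h$. Its Taylor polynomial of degree $k=\lceil4\log_2N\rceil$ has error at most $N^{-4}$ on $I_j$.

So $H$ is within $5\varepsilon+O(N^{-4})$ of a polynomial of degree $k$ on $I_j$. But there $H$ is a quadratic plus $\gamma(u-u_j)_+^2$, with $\gamma\ge1/(N+1)$. By Lemma 4.3,

$$5\varepsilon+O(N^{-4})\ge\frac{h^2}{3200k^2(N+1)}.$$

For large $N$ this is the claimed bound, after decreasing $\kappa$ if necessary. ∎

## 5. Conclusions

The reverse engineering theorem of Simon et al. does not extend to arbitrary pairs of kernels at any depth. For realizable pairs, no fixed depth suffices. Away from the diagonal, the worst-case depth for accuracy $\varepsilon$ is $\varepsilon^{-1/3}$ up to logarithms, regardless of the depth of the original network.

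Our results concern infinite width, and we have not optimized the logarithms. One variant also remains open. If both kernels may be approximate but must be matched on all of $[-1,1]$, our bounds place the exponent between $1/3$ and $1$.

## Appendix A. Proof of Theorem 3.2

We select a few *checkpoint* layers, match the partial sums of (1) at each of them, and bound what is left over. We prove the error bound $4\varepsilon$, which suffices after rescaling $\varepsilon$. We may assume that some $c$ has $K(|c|)\le1-\delta$.

**Coordinates.** For $s\le t$, define $v_{s,t}:[0,m_t]\to[0,m_s]$ by

$$v_{s,t}(y)=m_s\big(1-f_{s+1}\circ\dots\circ f_t(1-y/m_t)\big),\qquad F_t=v_{0,t}.$$

Then $v_{r,s}\circ v_{s,t}=v_{r,t}$. Each map is increasing and concave, has a convex derivative, and satisfies $v(0)=0$ and $v'(0)=1$. Since $F_t\le1$, we have $F_t'(y)\le1/y$.

For $c$ with $K(|c|)\le1-\delta$, put $y_t=m_t(1-|g_t(c)|)$. Every PSD series obeys $|f(z)|\le f(|z|)$, so

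$$y_s\ge v_{s,t}(y_t),\qquad y_t\ge F_t(y_t)\ge\delta,\qquad |A_t(c)|\le|B_t(c)|\le F_t'(y_t).\tag{6}$$

In particular $m_t\ge\delta$. By (1), $|B_t(c)|$ is nonincreasing in $t$.

**Choosing checkpoints.** Let $Y=4/\varepsilon$. For $a<b$, define the linear functional

$$E_{a,b}(\mu)=\sum_{a<s<b}\mu_sF_s'(v_{s,b}(Y))$$

if $m_b>Y$, and set $E_{a,b}=0$ otherwise.

Start with the checkpoint $t_0=0$. Given $t_{i-1}$, let $t_i$ be the first later index with $E_{t_{i-1},t_i}(\mu)>\varepsilon$.

- If there is no such index, make $L$ the last checkpoint and stop.
- Otherwise, make $t_i-1$ and $t_i$ checkpoints. Stop if $F_{t_i}(Y)<\delta$, and continue if not.

Consecutive checkpoints $a<b$ then satisfy $E_{a,b}(\mu)\le\varepsilon$.

**Counting checkpoints.** For each step $i$ after which we continue, put

$$\xi_i=v_{t_{i-1},t_i}(Y),\qquad \beta_i=F_{t_{i-1}}'(\xi_i),\qquad \nu_i=\sum_{t_{i-1}<s<t_i}\mu_s.$$

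By the chain rule and $v'\le1$, every coefficient of $E_{t_{i-1},t_i}$ is at most $\beta_i$. Hence

$$\nu_i\beta_i>\varepsilon,\qquad\sum_i\nu_i\le1,\qquad\delta\le F_{t_i}(Y)\le\xi_i\le1/\beta_i<1/\varepsilon.$$

The steps therefore fall into $O(\log\frac1{\varepsilon\delta})$ dyadic classes $\xi_i\in(y/2,y]$, each with $2y\le Y$. We claim that a class has at most $16\varepsilon^{-1/3}$ members.

Fix a class. Renumber its steps $1,\dots,p$ in order, and let step $l$ run from layer $a_l$ to layer $e_l$, so that $e_l\le a_{l+1}$. The map $w=v_{a_l,e_l}$ satisfies $w(2y)\le w(Y)\le y$.

Since $1-w'$ is concave and vanishes at $0$, the ratio $(z-w(z))/z^2$ is nonincreasing. At $z=2y$ it is at least $1/(4y)$. Thus

$$\frac1{w(z)}\ge\frac1z+\frac1{4y}\qquad(0<z\le2y).$$

The maps between the steps of the class satisfy $v(z)\le z$. Iterating gives

$$v_{a_k,a_l}(\xi_l)\le\frac{4y}{4+l-k}\qquad(k\le l).\tag{7}$$

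Put $V_l=v_{a_1,a_l}$ and $z_l=V_l(\xi_l)$, with $z_l=0$ for $l>p$. By (7), we have $z_l\le4y/l$, and $z_{l+12}\le V_l(y/4)$ for $l\le p$. Concavity and $\xi_l>y/2$ now give

$$z_l-z_{l+12}\ge\frac y4V_l'(\xi_l)\ge\frac y4\beta_l,$$

where the last step uses $F_{a_l}=F_{a_1}\circ V_l$. Telescoping yields $\sum_{l>k}\beta_l\le192/k$. By Cauchy–Schwarz,

$$(p-k)\sqrt\varepsilon\le\sum_{l>k}\sqrt{\nu_l\beta_l}\le\sqrt{192/k}.$$

Taking $k=\lceil\varepsilon^{-1/3}\rceil$ proves the claim. So there are $O(\varepsilon^{-1/3}\log\frac1{\varepsilon\delta})$ checkpoints.

**Compression.** For a checkpoint $a$, each $A_s$ with $s\le a$ is a PSD series in $g_a$ with value $1$ at $1$. Hence

$$\sum_{s\le a}\mu_sA_s(c)=P_a(g_a(c)),$$

where $P_a$ is PSD, depends linearly on $\mu$, and has $P_a(1)\le1$.

Apply Lemma 2.1 to the following functionals:

- for each checkpoint $a$, those of Lemma 2.2 evaluated on $P_a$, with $r_0=\delta/m_a$ and $r_1=\min(1,Y/m_a)$;
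- for each pair of consecutive checkpoints $a<b$, the functional $E_{a,b}$.

The resulting network has NNGP kernel $K$, weights $\tilde\mu$, and $O(\varepsilon^{-1/3}\log^3\frac1{\varepsilon\delta})$ hidden layers.

**Error.** Fix $c$ with $K(|c|)\le1-\delta$. Suppose first that $y_a\le Y$ at every checkpoint. By (6), the construction cannot have stopped because $F_{t_i}(Y)<\delta$. So $L$ is a checkpoint, and matching $P_L$ gives error at most $\varepsilon$.

Otherwise, let $b$ be the first checkpoint with $y_b>Y$. Since $y_0\le1$, it has a predecessor $a$, and $\delta\le y_a\le Y$. Split the sums (1) for $\mu$ and $\tilde\mu$ into three parts.

- The parts with $s\le a$ differ by at most $\varepsilon$, by Lemma 2.2.
- For $a<s<b$, (6) gives $|A_s(c)|\le F_s'(v_{s,b}(Y))$. Each of the two parts is therefore at most $E_{a,b}(\mu)=E_{a,b}(\tilde\mu)\le\varepsilon$ in absolute value.
- For $s\ge b$, we have $|A_s(c)|\le|B_b(c)|\le1/Y$. Each of the two parts is at most $\varepsilon/4$ in absolute value.

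The total error is less than $4\varepsilon$. ∎

## Appendix B. Proof of Theorem 3.4

**Upper bound.** Choose a grid $0=c_0<\dots<c_n=1$, with $n\le\lceil1/\varepsilon\rceil$, such that $\Theta$ increases by at most $\varepsilon$ on each cell. Use Lemma 2.1 to match the even and odd parts of $\Theta$ at every grid point.

Both parts of both NTKs are nondecreasing on $[0,1]$. So when $|c|$ lies in a cell, the error is at most the sum of the increments of the two parts of $\Theta$ on that cell. This sum is at most $\varepsilon$.

**Construction.** Fix a small $\gamma>0$ and take $g_L=c$. We choose polynomial layer maps fixing $0$, and integers $1=R_0<R_1<\dots<R_L$, such that on $[0,1]$,

$$|A_t-c^{R_t}|<\gamma\quad(t\ge0),\qquad|B_t-c^{R_t}|<\gamma\quad(t\ge1).\tag{8}$$

For $L=0$ this is immediate. Given $L-1$ layers, append at the input the map

$$f_L(x)=(1-R^{-1/2})x+R^{-1/2}x^R.$$

As $R\to\infty$, $f_L$ tends uniformly to the identity, so the earlier inequalities persist. Also $f_L'(c)/f_L'(1)-c^R\to0$ uniformly. The old $B_{L-1}$ is continuous and equals $1$ at $1$. By (1), both $B_L-c^R$ and $A_L-c^R$ therefore tend uniformly to $0$.

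Take each $R_t$ large enough that (8) holds and the intervals $J_t=[\gamma^{1/R_t},(1-\gamma)^{1/R_t}]$ are disjoint. Choose a prime $p>R_L$. Replace each $f_t$ by $(1-\zeta)f_t+\zeta x^p$, with $\zeta>0$ small enough to preserve (8). Now $\deg g_t=p^{L-t}$. Finally, let $\mu$ be uniform.

Each $A_t$, and each $B_t$ with $t\ge1$, increases by at least $1-4\gamma$ on $J_t$. It is monotone with values in $[0,1]$, so it increases by at most $4\gamma$ on every other $J_s$. The function $B_0$ is constant.

**Lower bound.** Let $K=G\circ g$ be any factorization into layer maps. Coefficients cannot cancel, so $G$ and $g$ are polynomials. The degree $d$ of $g$ divides $p^L$, so $d=\deg g_t$ for some $t$.

We recall Engstrom's observation that $g$ is then an affine function of $g_t$. Normalize both affinely to monic polynomials $\bar g,\bar g_t$ without constant term, and put $n=p^L/d$. Each of $\bar g^n$ and $\bar g_t^n$ differs from the monic multiple of $K$ by a polynomial of degree at most $(n-1)d$. Their difference is $\bar g-\bar g_t$ times a polynomial of degree exactly $(n-1)d$. Hence $\bar g=\bar g_t$.

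Thus $g=ag_t+b$, with $a>0$ and $b=g(0)\ge0$. Every term (2) of a competing network is therefore a nonnegative combination of $A_t$ and $B_t$ for a single $t$.

If the competing depth is less than $L$, there are at most $L$ such terms. So $\tilde\Theta$ is a convex combination of the $A_t$ and $B_t$ that omits some index $s\in\{0,\dots,L\}$. On $J_s$, the function $\tilde\Theta$ increases by at most $4\gamma$, while $\Theta$ increases by at least $(1-4\gamma)/(L+1)$. For small $\gamma$,

$$\sup_{[0,1]}|\tilde\Theta-\Theta|\ge\frac12\Big(\frac{1-4\gamma}{L+1}-4\gamma\Big)\ge\frac1{3L+3}.\qquad∎$$
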